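# Efficient Doubly Robust Estimation in Semi-Competing Risks Data under a Marginal Markov Model

Claude

*Autonomous unpublished manuscript*

**Running head**: Efficient AIPW in Semi-Competing Risks

## Abstract

Treatment effects in semi-competing risks data are often described by an illness-death model that is Markov after averaging over covariates. Qin, Wang and Xu (2026) gave doubly robust estimating functions for this setting and argued that two of their three transition rate estimators are efficient. We derive the semiparametric efficiency bound and show that all three estimators can miss it. We construct a doubly robust estimator that attains the bound for all transition rates and risks at once, using one set of closed-form weights. Censoring may depend on the illness history as well as on baseline covariates. We also determine the largest variance ratio caused by ignoring the Markov restriction. Let $\kappa$ bound from below the conditional probability of receiving a given treatment and remaining uncensored, and let $\epsilon$ bound that of having no event. If only the arm of interest is restricted, the sharp constant is $(1+\kappa)^2/(4\kappa)$. If both arms are restricted, the worst case is $\{1+O(\sqrt\epsilon)\}/\{16\kappa(1-\kappa)\epsilon\}$. The ratio is unbounded even among balanced randomized trials without censoring.

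**Keywords**: augmented inverse probability weighting; illness-death model; overidentification; semiparametric efficiency.

## 1 Introduction

In semi-competing risks data, death ends the follow-up for a disease, while follow-up for death continues after the disease occurs (Fine et al., 2001). The associated illness-death model has three transition rates: $\lambda_1$ for illness, $\lambda_2$ for death without illness, and $\lambda_3$ for death after illness. To compare treatments at the population level, these rates are defined for the potential outcomes, without conditioning on covariates. It is common to assume that $\lambda_3$ does not depend on the time of illness (Zhang et al., 2024). We call this the marginal Markov model.

Qin, Wang and Xu (2026), hereafter QWX, studied this setting under confounding and covariate-dependent censoring. Their main result (their Lemma 2) converts a full data estimating function into a doubly robust (DR) one by augmented inverse probability weighting (AIPW). They used it to estimate the cumulative rates $\Lambda_1,\Lambda_2,\Lambda_3$. They also stated that their estimators of $\Lambda_1$ and $\Lambda_2$ are locally efficient under the marginal Markov model.

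Efficient estimation is understood in several neighbouring models. Maltzahn et al. (2026) derived the efficient influence function for occupation probabilities without any Markov assumption. Deng et al. (2026) treated both that model and models that are Markov conditionally on covariates. Without covariates, Mao (2026) showed that the Aalen–Johansen estimator is an AIPW estimator whose influence function is the nonparametric efficient one when the process is Markov. These results do not cover the marginal Markov model with covariates.

For a restricted full data model, general theory says that one must optimize over the full data influence functions as well as over the augmentation (Robins et al., 1994; van der Laan and Robins, 2003; Tsiatis, 2006). Gains arise when the restriction overidentifies the observed data law (Chen and Santos, 2018). Here there are infinitely many restrictions, and the two arms are linked through their common covariate distribution. We know of no earlier solution to this problem.

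We make three contributions. First, we find the efficiency bound and enlarge the DR family of QWX so that it reaches this bound (Theorem 1). Second, we attain the bound by reweighting a cross-fitted AIPW estimator, with no smoothness assumption on the optimal correction (Theorem 2). Third, we determine the worst-case loss from omitting the correction (Theorem 3). The last result disproves the efficiency statement of QWX. Their double robustness lemma is unaffected.

Section 2 gives the assumptions and the AIPW operator. Section 3 derives the efficient estimating function, and Section 4 constructs the estimators. Section 5 quantifies the efficiency loss, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 AIPW via martingale transforms

### 2.1 Notations and assumptions

Let $Z$ be the baseline covariates, $A\in\{0,1\}$ the treatment, $C>0$ the censoring time and $\tau$ the end of follow-up. Let $W^a=(T_1^a,T_2^a)$ be the positive potential times of illness and death under treatment $a$. An event that does not occur by $\tau$ is assigned the time $\infty$. Thus $\star=(\infty,\infty)$ is the event-free outcome.

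The history $W_t^a$ is obtained from $W^a$ by replacing times larger than $t$ with $\infty$. With $X=C\wedge T_2^A\wedge\tau$, we observe independent copies of $O=(Z,A,X,W_X^A)$, whose law is $P$. This notation incorporates consistency and no interference. For random variables, $\|\cdot\|$ is the $L_2$ norm. The superscript $o$ marks a true value when a distinction is needed, and $\lesssim$ denotes inequality up to a constant.

**Assumption A.** For $a=0,1$:

1. (coarsening at random) $H_a(t)=P(A=a,C>t\mid Z,W^a)$ has a nonincreasing right-continuous version that depends only on $(t,Z,W_t^a)$.
2. (strict positivity) $H_a(\tau)\ge\kappa$ and $P(W^a=\star\mid Z)\ge\epsilon$, for some $\kappa\in(0,1/2]$ and $\epsilon\in(0,1)$.

Note that $H_a(0)=\pi_a(Z)=P(A=a\mid Z)$. The assumptions of QWX give the special case $H_a(t)=\pi_a(Z)S_c(t\mid a,Z)$, where $S_c$ is the censoring survival function.

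**Assumption B.** For $a=0,1$, the laws of $T_1^a$ and $T_2^a$ have no atoms in $[0,\tau]$. On $\{T_1^a\le\tau\}$, we have $T_1^a<T_2^a$, and $P(T_2^a>\tau\mid T_1^a)$ is bounded away from zero.

Assumption B holds in the Markov model of QWX when the cumulative rates are finite at $\tau$. Both assumptions are in force throughout.

The law of $O$ depends only on $H_a$ and the law of $(Z,W^a)$, for $a=0,1$. We may therefore take $W^0$ and $W^1$ to be independent given $Z$, with $P(A=a,C>t\mid Z,W^0,W^1)=H_a(t)$.

### 2.2 The AIPW operator

Let $u=u(Z,W^a)$ be bounded. A working event model $F^a$ is a jointly measurable kernel that assigns to $(t,Z,W_t^a)$ a distribution on the outcomes extending that history. Let $u_t^F$ be the mean of $u$ under this distribution.

The true kernel conditions on survival in the current state, given $Z$ and any illness time already observed. It gives the right-continuous martingale $u_t=E(u\mid Z,W_t^a)$. In particular, $u_0=E(u\mid Z)$.

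A working $H_a$ has the form in Assumption A1 and takes values in $[\kappa,1]$. We set $H_a(0-)=1$ and define

$$
\Gamma^a(u;F,H)=1(A\ne a)\,u_0^F+1(A=a)\left\{\frac{u_X^F}{H_a(X-)}-\int_{[0,X)}u_t^F\,d\frac1{H_a(t)}\right\}. \tag{1}
$$

For each $O$, this integrates $u$ against a signed measure of mass one and total variation at most $2/\kappa$. We write $\Gamma^au$ when both nuisance parameters are true.

Formula (1) is the usual full-history AIPW transformation (van der Laan and Robins, 2003; Maltzahn et al., 2026). The next lemma states its standard properties in the form we need.

**Lemma 1.** Let $u$ be a bounded function of $(Z,W^a)$, and $v$ a bounded function of $(Z,W^b)$, where $b=1-a$.

(i) We have $E(\Gamma^au\mid Z,W^0,W^1)=u$. For any working $(F,H)$,

$$
E\{\Gamma^a(u;F,H)\}-Eu=E\int_{[0,\tau]}(u_t-u_t^F)\,d\frac{H_a^o(t)}{H_a(t)}. \tag{2}
$$

(ii) We have $\Gamma^au=E(V^au\mid O)$, where $V^au=u_0+\int_{(0,\tau]}du_t/H_a^o(t-)$.

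(iii) We have

$$
\|\Gamma^au+\Gamma^bv\|^2=\|u_0+v_0\|^2+\|\Gamma^a(u-u_0)\|^2+\|\Gamma^b(v-v_0)\|^2, \tag{3}
$$

$$
E\{\operatorname{var}(u\mid Z)/\pi_a\}\le\|\Gamma^a(u-u_0)\|^2\le\kappa^{-1}\|u-u_0\|^2. \tag{4}
$$

The first inequality in (4) is an equality when there is no censoring.

The operators $\Gamma^a$ and $V^a$ extend continuously to $L_2(Z,W^a)$, and so do the statements at the true nuisance parameters.

## 3 Markov-AIPW

We call arm $a$ *Markov* if, on $\{T_1^a\le\tau\}$, the law of $W^a$ has the form

$$
1(t_1<t_2)\,\alpha(dt_1)\,\nu(dt_2) \tag{5}
$$

for finite measures $\alpha$ and $\nu$ with $\nu\{\infty\}>0$. When transition rates exist, this is the condition $\lambda_3^a(t\mid t_1)=\lambda_3^a(t)$ for $t>t_1$, with $\nu(t,\infty]=\exp\{-\Lambda_3^a(t)\}$. The same factorization is known as quasi-independence in the truncation literature (Tsai, 1990).

For $\mathcal A\subset\{0,1\}$, let $\mathcal M_{\mathcal A}$ be the model in which Assumptions A and B hold and the arms in $\mathcal A$ are Markov. QWX restrict both arms. The nonparametric model is $\mathcal M_\emptyset$.

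We first express (5) through moments. For $(r,t)\in\Delta=\{0\le r\le t\le\tau\}$, let $k_{r,t}=1(T_1^a\le r,\,T_2^a>t)$ and $K^a(r,t)=Ek_{r,t}$. Define

$$
m^a(r,t)=K^a(r,\tau)K^a(t,t)-K^a(r,t)K^a(t,\tau) \tag{6}
$$

and its linearization

$$
c_{r,t}^a=K^a(t,t)k_{r,\tau}+K^a(r,\tau)k_{t,t}-K^a(t,\tau)k_{r,t}-K^a(r,t)k_{t,\tau}. \tag{7}
$$

Let $\mathcal C^a$ be the closed linear span of the $c_{r,t}^a$ in $L_2(W^a)$. Let $\mathcal T^a$ consist of the elements of $L_2(W^a)$ that equal $f(T_1^a)+g(T_2^a)$ on $\{T_1^a\le\tau\}$, with both summands square integrable there.

**Lemma 2.** (i) Arm $a$ is Markov if and only if $m^a\equiv0$. (ii) In that case, $\mathcal T^a$ is the orthogonal complement of $\mathcal C^a$ in $L_2(W^a)$.

For $c=(c^b)_{b\in\mathcal A}$ with $c^b\in\mathcal C^b$, the Markov-AIPW estimating function is

$$
U^a(u,c;F,H)=\Gamma^a(u;F,H)-\sum_{b\in\mathcal A}\Gamma^b(c^b;F,H). \tag{8}
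$$

The sum can include the other arm, although $u$ concerns only arm $a$.

**Theorem 1 (Double robustness and efficiency of Markov-AIPW).** Let $P\in\mathcal M_{\mathcal A}$ and let $u=u(Z,W^a)$ be bounded.

(i) For every bounded $c$, $E\{U^a(u,c;F,H)\}=Eu$ if, in each arm $b$, either $F^b$ or $H_b$ is correct.

(ii) At the true nuisance parameters, a unique $c_*\in\prod_{b\in\mathcal A}\mathcal C^b$ minimizes the variance of (8). The efficient influence function of $Eu$ in $\mathcal M_{\mathcal A}$ is

$$
\phi^a(u)=\Gamma^au-Eu-\sum_{b\in\mathcal A}\Gamma^bc_*^b,
$$

whether or not $H$ is known.

(iii) Every $U\in L_2(P)$ with $E(U\mid Z,W^0,W^1)=u$ satisfies

$$
\operatorname{var}\{\phi^a(u)\}\le\operatorname{var}(\Gamma^au)\le\operatorname{var}(U).
$$

The first inequality is an equality if and only if $E(\Gamma^au\;\Gamma^bc_{r,t}^b)=0$ for all $b\in\mathcal A$ and $(r,t)\in\Delta$.

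When $u$ is a full data estimating function, part (i) gives the identification and double robustness conclusions of QWX for a larger family. Bounded $c$ approximate $c_*$, so the infimum of the variances in this family is the efficiency bound. Under the assumptions of QWX, their estimating function at the true nuisance parameters is one of the functions $U$ in part (iii).

## 4 Estimation of relevant quantities

Suppressing the arm, define

$$
N_1(t)=1(T_1\le t),\qquad N_2(t)=1(T_2\le t,\,T_1=\infty),\qquad N_3(t)=1(T_1<T_2\le t),
$$

$$
Y_1(t)=Y_2(t)=1(T_1\wedge T_2\ge t),\qquad Y_3(t)=1(T_1<t\le T_2).
$$

We say that a function class is of *VC type* if it is uniformly bounded and pointwise measurable, and its $L_2(Q)$ covering numbers are polynomial in the inverse radius, uniformly over probability measures $Q$. Let $\mathcal U$ be such a class containing all $N_j(t)$, $Y_j(t)$ and $k_{r,t}$. These indicators themselves form one. We estimate $\mu^a(u)=Eu(Z,W^a)$ for all $u\in\mathcal U$.

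Use cross-fitting with a fixed number of folds of comparable size (Chernozhukov et al., 2018). Let $\hat\Gamma_i^au$ be (1) evaluated at $O_i$ with the out-of-fold estimates $(\hat F,\hat H)$. Put

$$
\hat\mu^a(u)=\frac1n\sum_{i=1}^n\hat\Gamma_i^au,\qquad \hat\varphi_i^a(u)=\hat\Gamma_i^au-\hat\mu^a(u).
$$

Substitute $\hat K^a(r,t)=\hat\mu^a(k_{r,t})$ into (6) and (7) to obtain $\hat m^a$ and $\hat c_{r,t}^a$. We retain the arms

$$
\hat{\mathcal A}=\{b:\|\hat m^b\|_{L_2(\Delta)}\le n^{-1/2}\log n\},
$$

where $\Delta$ carries Lebesgue measure.

Regard $\hat m$ and $\hat g_i(b,r,t)=\hat\varphi_i^b(\hat c_{r,t}^b)$ as elements of $L_2(\hat{\mathcal A}\times\Delta)$. Let $\hat\Sigma=n^{-1}\sum_i\hat g_i\otimes\hat g_i$. Choose $\rho_n\to0$ with $n^{1/4}\rho_n\to\infty$. The proposed estimator is

$$
\tilde\mu^a(u)=\frac1n\sum_{i=1}^n\omega_i\,\hat\Gamma_i^au,\qquad \omega_i=1-\langle\hat g_i,(\hat\Sigma+\rho_n)^{-1}\hat m\rangle. \tag{9}
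$$

The weights do not depend on $a$ or $u$, and they can be computed from one $n\times n$ linear system. Since $\sum_i\hat g_i=0$, an equivalent form is

$$
\tilde\mu^a(u)=\hat\mu^a(u)-\langle\hat\beta^a(u),\hat m\rangle,\qquad \hat\beta^a(u)=(\hat\Sigma+\rho_n)^{-1}\frac1n\sum_i\hat\varphi_i^a(u)\hat g_i. \tag{10}
$$

This construction combines calibration weighting (Deville and Särndal, 1992) with regularization of a continuum of moments (Carrasco and Florens, 2000).

We measure nuisance error by

$$
e_n=\sup\|\Gamma^a(u;\hat F,\hat H)-\Gamma^au\|,\qquad r_n=\sup|E\{\Gamma^a(u;\hat F,\hat H)\}-\mu^a(u)|.
$$

Here the fitted functions are held fixed, and the suprema are over folds, arms and $u\in\mathcal U$.

**Theorem 2 (Attainment of the bound).** Let $\mathcal A$ be the set of arms that are Markov under $P$.

(i) In every sample, $\sup_{a,u}|\tilde\mu^a(u)-\hat\mu^a(u)|\lesssim(n\rho_n)^{-1/2}\log n$. Consequently,

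$$
\sup_{a,u}|\tilde\mu^a(u)-\mu^a(u)|\le r_n+O_p\{(n\rho_n)^{-1/2}\log n\}.
$$

(ii) If $e_n+\sqrt n\,r_n=o_p(\rho_n^2)$, each $\tilde\mu^a(u)$ is asymptotically linear with influence function $\phi^a(u)$. It is therefore regular and efficient in $\mathcal M_{\mathcal A}$. The process $\sqrt n(\tilde\mu-\mu)$ converges weakly in $\ell^\infty(\{0,1\}\times\mathcal U)$ to a tight Gaussian process. A consistent estimator of the asymptotic variance is

$$
n^{-1}\sum_i\{\hat\varphi_i^a(u)-\langle\hat\beta^a(u),\hat g_i\rangle\}^2.
$$

By (2), $r_n$ is the integral product error familiar from continuous-time DR theory (Ying, 2023; Luo et al., 2025). For simple sufficient conditions, let $d_F=\sup_u\|\sup_t|u_t^{\hat F}-u_t|\|$, and let $d_H$ be the $L_2$ norm of the total variation of $\hat H_a-H_a^o$, including the jump at zero. Take maxima over arms and folds. Then (1) and (2) give

$$
e_n\lesssim d_F+d_H,\qquad r_n\lesssim d_Fd_H.
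$$

Both errors are bounded, so $\tilde\mu$ is consistent if either tends to zero. If the paths $t\mapsto u_t^{\hat F}$ are right-continuous with uniformly bounded variation, uniform consistency of $\hat H$ also suffices (Section S1).

The usual condition for asymptotic linearity of the unweighted estimator is $e_n+\sqrt n\,r_n=o_p(1)$. Whenever it holds, part (ii) applies with a sufficiently slow $\rho_n$. If the convergence has any polynomial rate, $\rho_n=1/\log n$ works.

With one misspecified parametric working model, the influence function of $\hat\mu$ contains further terms due to nuisance estimation. The next result shows that the correction cannot increase the asymptotic variance, provided these terms are included in $\hat\varphi$. In it, $\varphi^b(c^b_{r,t})$ and $\hat g_i$ are defined by linearity from (7), and $\mathbb P_n$ is the empirical measure.

**Proposition 1.** Let $\hat\mu$ and $\hat\varphi$ be any estimators. Suppose that a fixed, centered class $\{\varphi^a(u)\}$ of VC type, with $\varphi^a(k_{r,t})$ jointly measurable in $(O,r,t)$, satisfies

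$$
\sup_{a,u}|\hat\mu^a(u)-\mu^a(u)-\mathbb P_n\varphi^a(u)|=O_p(\eta_n/\sqrt n),\qquad
\sup_{a,u}\mathbb P_n\{\hat\varphi^a(u)-\varphi^a(u)\}^2=O_p(\eta_n^2), \tag{11}
$$

where $n^{-1/2}\le\eta_n=o(\rho_n^{3/2})$. Let $\mathcal A$ be as in Theorem 2, and put $g(b,r,t)=\varphi^b(c_{r,t}^b)$ for $b\in\mathcal A$.

Then (10) is asymptotically linear. Its influence function is the residual of $\varphi^a(u)$ after projection onto the closure of $\{\langle\beta,g\rangle:\beta\in L_2(\mathcal A\times\Delta)\}$. The weak convergence and variance estimation statements of Theorem 2(ii) also hold.

We estimate the cumulative rates by

$$
\tilde\Lambda_j^a(t)=\int_0^t\frac{d\tilde\mu^a\{N_j(s)\}}{\tilde\mu^a\{Y_j(s)\}}.
$$

For $j=3$ we take arm $a$ to be Markov. We start its integrals, including the one defining $\Lambda_3^a$, at a fixed $t_1$ with $P(T_1^a\le t_1)>0$. The three risks considered by QWX are then estimated by $\tilde\mu^a\{N_1(t)\}$, $\tilde\mu^a\{N_2(t)\}$ and $1-\exp\{-\tilde\Lambda_3^a(t)\}$.

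**Corollary 1.** Under the conditions of Theorem 2(ii), these estimators of rates and risks, and their differences between arms, are efficient in $\mathcal M_{\mathcal A}$. After centering and scaling by $\sqrt n$, they converge jointly as processes in $t$. The influence function of $\tilde\Lambda_j^a(t)$ is $\phi^a(D_{j,t})$, where

$$
D_{j,t}=\int_0^t\frac{dN_j(s)-Y_j(s)\,d\Lambda_j^a(s)}{\mu^a\{Y_j(s)\}}.
$$

## 5 Efficiency loss and examples

The functions $D_{j,t}$, $N_1(t)$ and $N_2(t)$ all belong to $\mathcal T^a$. For a bounded nonconstant $D\in\mathcal T^a$, define

$$
L(D)=\frac{\operatorname{var}(\Gamma^aD)}{\operatorname{var}\{\phi^a(D)\}}.
$$

This is the ratio of the nonparametric efficiency bound to the bound in $\mathcal M_{\mathcal A}$.

For $j=1,2$, the estimating functions of QWX coincide with (1), so $L(D_{j,t})$ is exactly the variance ratio of their influence function to the efficient one. For $j=3$, Theorem 1(iii) shows that their ratio is at least $L(D_{3,t})$.

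**Theorem 3 (Worst-case efficiency loss).** Fix $\kappa\in(0,1/2]$.

(i) If $\mathcal A=\{a\}$, the supremum of $L(D)$ over $D$ and over laws satisfying Assumption A with this $\kappa$ and some $\epsilon>0$ equals

$$
\frac{(1+\kappa)^2}{4\kappa}.
$$

(ii) If $\mathcal A=\{0,1\}$ and $\epsilon\in(0,1)$ is also fixed, the supremum satisfies

$$
\frac1{16\kappa(1-\kappa)\epsilon}\le\sup L(D)\le\frac{(1+3\sqrt\epsilon)^2}{16\kappa(1-\kappa)\epsilon}.
$$

In (i) and (ii), the lower bounds already hold for $\Lambda_1^a(\tau)$ with one binary covariate and no censoring.

(iii) For each $j=1,2,3$ and each $\epsilon\in(0,1)$, there is a law in $\mathcal M_{\{0,1\}}$ satisfying Assumption A with this $\epsilon$, with $\pi_0=\pi_1=1/2$ and no censoring, for which $L(D_{j,\tau})>1/(4\epsilon)$.

A small example shows where the gain comes from. Consider a balanced trial without censoring, with $Z\sim\operatorname{Bernoulli}(1/2)$. Under treatment, illness occurs with probability $(1-\epsilon)Z$. Under control, it occurs with probability $1-\epsilon$ in both strata and is equally likely to be early or late. All deaths come after both illness periods. Among ill controls, the early cases die if $Z=1$, and the late cases die if $Z=0$.

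The control arm is marginally Markov because the two strata contribute equal proportions of its cases. The restriction is therefore informative about $P(Z=1)$, and hence about the risk of illness under treatment. The nonparametric bound for that risk is $(1-\epsilon)(1+3\epsilon)/4$, while one member of (8) has variance $3\epsilon(1-\epsilon)/2$. The ratio exceeds $3.8$ at $\epsilon=0.05$ and $17$ at $\epsilon=0.01$.

QWX base their efficiency statement on a factorization of the likelihood. With covariates, the likelihood factors in the rates *conditional on $Z$*. The marginal rate $\lambda_3^a$ averages conditional rates over the covariate distribution among the ill. That distribution depends on the other conditional rates and on the law of $Z$, so the marginal restriction links the factors. Their conclusion does hold in the following case.

**Proposition 2.** Suppose that, for each $b\in\mathcal A$, $T_2^b$ is independent of $Z$ given $T_1^b$ on $\{T_1^b\le\tau\}$. Then $\phi^a(D_{j,t})=\Gamma^aD_{j,t}$ for $j=1,2$.

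## 6 Discussion

A marginal Markov assumption carries information about all three transitions, including those of the other treatment arm. The weights (9) recover all of this information to first order and preserve DR consistency.

The two-arm constant in Theorem 3 is sharp as $\epsilon\to0$, uniformly in $\kappa$. We have not found its exact value for fixed $\epsilon$. The extremal examples use strongly prognostic covariates, and gains in applications may be much smaller. We have not studied finite sample performance.

If the Markov assumption fails in both arms, the estimator equals the nonparametric AIPW estimator with probability tending to one under the conditions of Theorem 2(ii). This protection concerns fixed departures. Departures of order $n^{-1/2}$ can cause bias of the same order, so the confidence intervals are not uniformly valid over the nonparametric model.

## Supplementary Material

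### S1 Properties of the AIPW operator

**Proof of Lemma 1.** We use the filtration generated by $(Z,W_t^a)$. If $M$ is a bounded right-continuous martingale and $B$ is adapted, right-continuous and of integrable variation, then

$$
E\int_{[0,\tau]}(M_\tau-M_t)\,dB_t=0 \tag{S1}
$$

(Jacod and Shiryaev, 2003, Lemma I.3.12).

(i) Put $R(t)=1(A=a,C>t)/H_a(t)$ and $R(0-)=1$. Since $u_t^F=u$ for $t\ge T_2^a\wedge\tau$, formula (1) equals $u+\int_{[0,\tau]}(u-u_t^F)\,dR(t)$. Hence

$$
E\{\Gamma^a(u;F,H)\mid Z,W^0,W^1\}=u+\int_{[0,\tau]}(u-u_t^F)\,d(H_a^o/H_a)(t).
$$

The integral vanishes when $H=H^o$. In general, (S1) with $M_t=u_t$ gives (2).

If $u_t^F$ is right-continuous and of bounded variation, Fubini's theorem rewrites the integral as $\int_{(0,\tau]}\{(H_a^o/H_a)(t-)-1\}\,du_t^F$. This justifies the remark on uniform consistency in Section 4.

(ii) From now on $H=H^o$. Integration by parts gives

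$$
M_t:=u_0+\int_{(0,t]}\frac{du_s}{H_a(s-)}=\frac{u_t}{H_a(t-)}-\int_{[0,t)}u_s\,d\frac1{H_a(s)}.
$$

Thus $M$ is a bounded martingale that is constant after death. Moreover, $M_\tau=V^au$ and $\Gamma^au=1(A\ne a)u_0+1(A=a)M_{C\wedge\tau}$.

Let $f(O)$ be bounded. On $\{A=a\}$ it equals $f_{C\wedge\tau}$, where $f_t$ is a measurable function of $(t,Z,W_t^a)$. By (S1),

$$
E\{1(A=a)f(O)(M_\tau-M_{C\wedge\tau})\}=-E\int_{(0,\tau]}(M_\tau-M_t)f_t\,dH_a(t)=0.
$$

The variable $1(A\ne a)f(O)$ is independent of $W^a$ given $Z$, so it is orthogonal to $M_\tau-u_0$. These two facts prove (ii).

(iii) We have $\Gamma^au_0=u_0$. The variable $\Gamma^a(u-u_0)$ vanishes on $\{A\ne a\}$ and has conditional mean zero given $Z$. This gives (3). By (i) and (ii),

$$
\|\Gamma^au\|^2=E(V^au\;\Gamma^au)=E(u\,V^au)=\|u_0\|^2+E\int_{(0,\tau]}\frac{d[u]_t}{H_a(t-)},
$$

where $[u]$ is the quadratic variation. Since $E([u]_\tau\mid Z)=\operatorname{var}(u\mid Z)$ and $\kappa\le H_a(t-)\le\pi_a$ for $t>0$, we obtain (4). In particular,

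$$
\|u\|^2\le\|\Gamma^au\|^2\le\|u\|^2/\kappa. \tag{S2}
$$

For bounded $u'$ in the same arm, $E(u'\,V^au)=E(\Gamma^au'\;\Gamma^au)$. Hence $\|V^au\|\le\|u\|/\kappa$, and both operators extend to $L_2$. ∎

We also record a consequence of positivity. Let $\gamma=\epsilon/(1-\epsilon)$ and $u\in L_2(W^a)$. Since $u-u(\star)$ vanishes at $\star$, the Cauchy–Schwarz inequality gives

$$
\{u_0-u(\star)\}^2\le(1-\epsilon)\big[\operatorname{var}(u\mid Z)+\{u_0-u(\star)\}^2\big].
$$

Therefore

$$
\operatorname{var}(u\mid Z)\ge\gamma\{u_0-u(\star)\}^2. \tag{S3}
$$

If $Eu=0$, taking expectations gives $\|u-u_0\|^2\ge\gamma\|u_0\|^2$, and so

$$
\|u-u_0\|^2\ge\epsilon\|u\|^2. \tag{S4}
$$

### S2 Characterization of the Markov restriction

**Proof of Lemma 2.** Suppress the arm and put $I=1(T_1\le\tau)$. Both statements are trivial if $EI=0$. Otherwise let $t_*=\inf\{t:P(T_1\le t)>0\}$, which is less than $\tau$.

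(i) Under (5), $K(r,t)=\alpha(0,r]\,\nu(t,\infty]$, so $m=0$.

Conversely, suppose that $m=0$. For $t>t_*$ put $h(t)=K(t,t)/K(t,\tau)$, which is bounded by Assumption B. Then $K(r,t)=K(r,\tau)h(t)$. Fixing any $r>t_*$ shows that $h$ is nonincreasing and right-continuous on $[r,\tau]$. Also $h(\tau)=1$.

Define $\alpha(0,r]=K(r,\tau)$, and define a finite measure $\nu$ on $(t_*,\tau]\cup\{\infty\}$ by $\nu(t,\infty]=h(t)$. Then (5) agrees with the law of $W$ on all rectangles $(0,r]\times(t,\infty]$ with $r\le t$. These rectangles are closed under intersection and generate the Borel sets of $\{t_1<t_2\}$. Countably many of them cover that region, so (5) holds.

(ii) If $K(t,t)=0$, then $c_{r,t}=0$. Otherwise, $m=0$ gives

$$
c_{r,t}=K(t,t)\,k_{t,t}\left\{1(T_1\le r)-\frac{K(r,t)}{K(t,t)}\right\}\left\{1(T_2>\tau)-\frac{K(t,\tau)}{K(t,t)}\right\}.
$$

Given $T_1\le t<T_2$, the two times are independent and both factors in braces are centered. Hence $\mathcal T\perp\mathcal C$.

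Now let $v\perp\mathcal C$ and put $f(t_1)=v(t_1,\infty)$. By Assumption B, $If(T_1)$ is square integrable. The function $h=I\{v-f(T_1)\}$ is orthogonal to $\mathcal C$, because $v-h\in\mathcal T$.

Let $J(r,t)=E(hk_{r,t})$, so that $J(r,\tau)=0$. By (7), orthogonality means

$$
\alpha(0,t]\,J(r,t)=\alpha(0,r]\,J(t,t).
$$

Fix $s\in(t_*,\tau)$. For $r\le s\le t$ it follows that $J(r,t)=\alpha(0,r]J(s,t)/\alpha(0,s]$. Thus $h$ and

$$
g_s(t_2)=\frac1{\alpha(0,s]}\int_{(0,s]}h(t_1,t_2)\,\alpha(dt_1)
$$

have the same $\alpha\otimes\nu$ integral over every such rectangle $(0,r]\times(t,\infty]$. They therefore agree almost everywhere on $(0,s]\times(s,\infty]$.

For $s<s'$, we get $g_s=g_{s'}$ $\nu$-almost everywhere on $(s',\infty]$, since $\alpha(0,s]>0$. The rectangles with rational $s$ cover $\{I=1\}$ up to a null set. Hence $h=Ig(T_2)$ for a single function $g$, and $v\in\mathcal T$. ∎

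### S3 Double robustness and efficiency proofs

We consider submodels $P_\delta$ of $\mathcal M_{\mathcal A}$ that are differentiable in quadratic mean at $P_0=P$. We require a common positive lower bound on $H_\delta$, and $H_\delta\to H^o$ in total variation, in probability. The efficient influence function is the gradient lying in the closed span of the scores. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Section 25.3).

**Proof of Theorem 1.** Constants belong to $\mathcal T^b$, so $Ec^b=0$ by Lemma 2. Part (i) now follows from (2). We prove (ii) in four steps.

*Step 1: the minimizer.* By (3), (4) and (S4),

$$
\Big\|\sum_{b\in\mathcal A}\Gamma^bc^b\Big\|^2\ge\epsilon\sum_{b\in\mathcal A}\|c^b\|^2.
$$

The map $c\mapsto\sum_b\Gamma^bc^b$ is therefore injective with closed range. Projection onto this range gives a unique $c_*$. Moreover, $\phi^a(u)$ is orthogonal to $\Gamma^b\mathcal C^b$ for every $b\in\mathcal A$.

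*Step 2: $\phi^a(u)$ is a gradient.* Let a submodel have score $\dot\ell$. Applying (2) once under $P_\delta$ and once under $P$ gives

$$
\mu_\delta^a(u)-\mu^a(u)=(P_\delta-P)\,\Gamma^a(u;F^o,H_\delta).
$$

The integrand is bounded. By (1), it converges in probability to $\Gamma^au$, uniformly over $|u|\le1$. Also $(P_\delta-P)/\delta$ converges in total variation to $\dot\ell\,dP$. Hence

$$
\frac d{d\delta}\mu_\delta^a(u)\Big|_{\delta=0}=E(\Gamma^au\;\dot\ell),\quad\text{uniformly over }|u|\le1. \tag{S5}
$$

For $b\in\mathcal A$, differentiating $m_\delta^b(r,t)=0$ gives $E(\Gamma^bc_{r,t}^b\;\dot\ell)=0$. By continuity, $E(\Gamma^bc_*^b\;\dot\ell)=0$. Thus $\phi^a(u)$ is a gradient.

*Step 3: submodels that preserve the restrictions in both arms.* We prescribe the two marginal laws while perturbing the joint law, as in models with known marginals (Bickel et al., 1991). The atom at $\star$ gives an explicit way to do this. Put

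$$
\xi^b=\frac{1(W^{1-b}=\star)}{P(W^{1-b}=\star\mid Z)}\le\frac1\epsilon.
$$

For a centered $v=v(W^b)$, conditional independence gives $E(\xi^bv\mid W^b)=v$. The variable $\xi^bv$ has mean zero and vanishes unless $W^{1-b}=\star$. Therefore $E(\xi^bv\mid W^{1-b})=0$.

Take a bounded centered $h(Z,W^0,W^1)$. For $b\in\mathcal A$, take a bounded centered $v^b\in\mathcal T^b$ with bounded summands. Let $\ell_\delta^b=e^{\delta v^b}/Ee^{\delta v^b}$. Perturb the law of $(Z,W^0,W^1)$ by the density

$$
1+\delta h+\sum_{b\in\mathcal A}\xi^b\{\ell_\delta^b-1-\delta E(h\mid W^b)\}, \tag{S6}
$$

and keep $H$ fixed. This density has mean one and tends to one uniformly. Assumptions A and B therefore hold for small $|\delta|$, possibly with smaller constants.

Under (S6), the marginal density of $W^b$ is exactly $\ell_\delta^b$ for $b\in\mathcal A$. Because $v^b$ is additive on $\{T_1^b\le\tau\}$, this density preserves (5). The submodel thus lies in $\mathcal M_{\mathcal A}$. Its full data score is

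$$
h+\sum_{b\in\mathcal A}\xi^b\{v^b-E(h\mid W^b)\}. \tag{S7}
$$

Its observed data score is the conditional expectation of (S7) given $O$ (van der Vaart, 1998, Lemma 25.34). These scores form a linear space.

*Step 4: $\phi^a(u)$ is a limit of these scores.* Put $s=V^a(u-Eu)-\sum_bV^bc_*^b$. By Lemma 1, $Es=0$ and $E(s\mid O)=\phi^a(u)$. For $b\in\mathcal A$ and $c\in\mathcal C^b$,

$$
E(sc)=E(s\,\Gamma^bc)=E\{\phi^a(u)\,\Gamma^bc\}=0.
$$

Hence $E(s\mid W^b)\in\mathcal T^b$ by Lemma 2.

By truncating and centering, choose $h\to s$ and $v^b\to E(s\mid W^b)$ in $L_2$. The two summands of $v^b$ are truncated separately. Then (S7) converges to $s$, and the observed scores converge to $\phi^a(u)$. These submodels keep $H$ fixed, so (ii) holds whether or not $H$ is known.

For (iii), Lemma 1 gives

$$
E(U\,\Gamma^au)=E(U\,V^au)=E(u\,V^au)=\|\Gamma^au\|^2.
$$

Thus $\operatorname{var}(U)=\operatorname{var}(\Gamma^au)+\|U-\Gamma^au\|^2$. The other assertions follow from the projection in Step 1. ∎

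**Proof of Proposition 2.** Every $c\in\mathcal C^b$ vanishes off $\{T_1^b\le\tau\}$ and satisfies $E(c\mid T_1^b)=0$. The hypothesis gives $E(c\mid Z,T_1^b)=0$, so $c_0=0$. If $b\ne a$, orthogonality of $\Gamma^bc$ and $\Gamma^aD_{j,t}$ follows from (3).

If $b=a$, the martingale generated by $D_{j,t}$ stops at the first event. On $\{T_1^a\le\tau\}$, the variable $V^aD_{j,t}$ is therefore a function of $(Z,T_1^a)$. Hence $E(\Gamma^ac\;\Gamma^aD_{j,t})=E(c\,V^aD_{j,t})=0$. Thus $c_*=0$, and $ED_{j,t}=0$ completes the proof. ∎

### S4 Asymptotic theory of the estimators

Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\rho=\rho_n$. We use three standard results.

* **(E1)** For a class of VC type, $E\sup_f|\mathbb G_nf|^2\lesssim1$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
* **(E2)** If also $\sup_f\|f\|\le\sigma$ with $n^{-1/2}\le\sigma\le1/2$, then $E\sup_f|\mathbb G_nf|\lesssim\sigma\log(1/\sigma)$ (Chernozhukov et al., 2014, Corollary 5.1).
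* **(E3)** Separable processes are asymptotically equicontinuous if the $\psi_1$ Orlicz norms of their increments are bounded by a fixed multiple of a semimetric with polynomial covering numbers (van der Vaart and Wellner, 1996, Theorem 2.2.4).

The constants in (E1) and (E2) depend only on the uniform bound and the covering constants. Sums and products of VC type classes are of VC type.

**Proof of Proposition 1.** All stochastic orders below are uniform in $(a,u)$, which we suppress.

By (11) and (E1), $\sup|\hat K-K|=O_p(n^{-1/2})$. By Lemma 2, $m^b=0$ for $b\in\mathcal A$. For $b\notin\mathcal A$, $m^b$ is continuous and not identically zero, so its $L_2(\Delta)$ norm is positive. Hence $\hat{\mathcal A}=\mathcal A$ with probability tending to one, and we work on that event.

Expanding the quadratic (6), and using (11), gives

$$
\|\sqrt n\,\hat m-\mathbb G_ng\|=O_p(\eta_n),\qquad \mathbb P_n\|\hat g-g\|^2=O_p(\eta_n^2). \tag{S8}
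$$

Here norms of functions of $(b,r,t)$ are taken in $L_2(\mathcal A\times\Delta)$. In particular, $\sqrt n\|\hat m\|=O_p(1)$.

Define $B:L_2(\mathcal A\times\Delta)\to L_2(P)$ by $B\beta=\langle\beta,g\rangle$, and let $\Sigma=B^*B=E(g\otimes g)$. Then

$$
\|\hat\Sigma-\Sigma\|_{\rm op}=O_p(\eta_n),\qquad \|\mathbb P_n(\hat\varphi\hat g)-B^*\varphi\|=O_p(\eta_n). \tag{S9}
$$

Indeed, removing the hats costs $O_p(\eta_n)$ by Cauchy–Schwarz, (11) and (S8). The remaining sampling errors are $O_p(n^{-1/2})$. For the first, apply Chebyshev's inequality in Hilbert–Schmidt norm. For the second, apply (E1) at each $(b,r,t)$ and integrate.

Put $\beta=(\Sigma+\rho)^{-1}B^*\varphi$. Since $x/(x^2+\rho)\le1/(2\sqrt\rho)$, we have $\|\beta\|\le\|\varphi\|/(2\sqrt\rho)$. By (S9),

$$
\hat\beta-\beta=(\hat\Sigma+\rho)^{-1}\{\mathbb P_n(\hat\varphi\hat g)-B^*\varphi-(\hat\Sigma-\Sigma)\beta\}
$$

has norm $O_p(\eta_n\rho^{-3/2})=o_p(1)$. Next,

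$$
\sqrt n\langle\hat\beta,\hat m\rangle=\langle\beta,\mathbb G_ng\rangle+\langle\hat\beta-\beta,\sqrt n\,\hat m\rangle+\langle\beta,\sqrt n\,\hat m-\mathbb G_ng\rangle,
$$

and the last two terms are $o_p(1)$. With $Q_\rho=B(\Sigma+\rho)^{-1}B^*$, we obtain the uniform expansion

$$
\sqrt n(\tilde\mu-\mu)=\mathbb G_n(\varphi-Q_\rho\varphi)+o_p(1). \tag{S10}
$$

The operator $Q_\rho=BB^*(BB^*+\rho)^{-1}$ is a contraction. By the spectral theorem, it converges strongly to the projection $Q$ onto the closure of the range of $B$. For each fixed $(a,u)$, Chebyshev's inequality therefore lets us replace $Q_\rho$ by $Q$ in (S10). This proves asymptotic linearity and convergence of the finite-dimensional distributions.

For tightness, let $f$ be a difference of two members of $\{\varphi^a(u)\}$. Since $g$ is bounded,

$$
\|Q_\rho f\|\le\|f\|,\qquad \|Q_\rho f\|_\infty\lesssim\rho^{-1/2}\|f\|\lesssim\sqrt n\,\|f\|.
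$$

Bernstein's inequality gives $\|\mathbb G_nQ_\rho f\|_{\psi_1}\lesssim\|f\|$. The process $\mathbb G_nQ_\rho\varphi$ has continuous paths in this semimetric, so (E3) applies. The process $\mathbb G_n\varphi$ is asymptotically equicontinuous because a VC type class is Donsker. Weak convergence follows.

Finally, the bounds above show that the empirical $L_2$ distance between $\hat\varphi-\langle\hat\beta,\hat g\rangle$ and $\varphi-Q_\rho\varphi$ is $o_p(1)$. For fixed $(a,u)$, Markov's inequality gives $\mathbb P_n(Q_\rho\varphi-Q\varphi)^2=o_p(1)$. The law of large numbers then proves consistency of the variance estimator. ∎

**Proof of Theorem 2.** Write (1) as $\int u\,d\zeta_O$, where $|\zeta_O|$ has mass at most $2/\kappa$. For any probability measure $P'$,

$$
\int\{\Gamma^a(u-u';F,H)\}^2dP'\le\frac2\kappa\iint(u-u')^2\,d|\zeta_o|\,dP'(o).
$$

Hence $\{\Gamma^a(u;F,H):u\in\mathcal U\}$ is of VC type, with constants that do not depend on $(F,H)$. Pointwise measurability is preserved by dominated convergence.

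(i) By the definition of $\hat{\mathcal A}$,

$$
\frac1n\sum_i(\omega_i-1)^2=\|\hat\Sigma^{1/2}(\hat\Sigma+\rho)^{-1}\hat m\|^2\le\frac{\|\hat m\|^2}{4\rho}\le\frac{(\log n)^2}{2n\rho}. \tag{S11}
$$

The first assertion follows by Cauchy–Schwarz. Applying (E1) within each fold, conditionally on the training data, gives $\sup|\hat\mu-\mu|\le r_n+O_p(n^{-1/2})$. This proves the second assertion.

(ii) Choose a deterministic $d_n$ with $n^{-1/2}\le d_n=o(\rho^2)$ and $e_n+\sqrt n\,r_n=O_p(d_n)$. Put $\varphi^a(u)=\Gamma^au-\mu^a(u)$.

Within each fold, apply (E2) conditionally to the differences $\Gamma^a(u;\hat F,\hat H)-\Gamma^au$ and to their squares. Both classes have $L_2$ radius $O_p(d_n)$. Uniformly in $(a,u)$, this gives

$$
\sqrt n\,|\hat\mu-\mu-\mathbb P_n\varphi|=O_p\{d_n\log(1/d_n)\},\qquad
\mathbb P_n(\hat\varphi-\varphi)^2=O_p\{d_n^2\log(1/d_n)\}.
$$

Thus (11) holds with $\eta_n=d_n^{3/4}=o(\rho^{3/2})$.

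It remains to identify $Q$. A function is orthogonal to the range of $B$ exactly when it is orthogonal to $\Gamma^bc_{r,t}^b$ for each $b\in\mathcal A$ and almost every $(r,t)$. By Assumption B and (S2), these functions are $L_2$-continuous in $(r,t)$. Orthogonality therefore holds for every $(r,t)$. Hence $Q$ is the projection in Step 1 of Section S3, and $\varphi-Q\varphi=\phi$. Proposition 1 completes the proof. ∎

**Proof of Corollary 1.** Put $n_j(s)=\mu^a\{N_j(s)\}$ and $y_j(s)=\mu^a\{Y_j(s)\}$. Assumptions A and B bound $y_j$ away from zero on the range of integration. By (S11), the signed measures $\tilde\mu^a$ have uniformly bounded total variation.

On this domain, the Nelson–Aalen map $(n,y)\mapsto\int_0^\cdot dn/y$ is Hadamard differentiable in the supremum norm (van der Vaart and Wellner, 1996, Lemma 3.9.17 and Example 3.9.19). Its derivative is

$$
(h_1,h_2)\mapsto\int_0^\cdot\frac{dh_1}{y_j}-\int_0^\cdot\frac{h_2\,dn_j}{y_j^2}.
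$$

If $h_1(s)=\zeta\{N_j(s)\}$ and $h_2(s)=\zeta\{Y_j(s)\}$ for a finite signed measure $\zeta$, Fubini's theorem shows that the derivative at time $t$ equals $\zeta(D_{j,t})$.

The leading term of (S10) is integration of $u$ against such a measure, because $\Gamma^a$ is a signed kernel and $Q_\rho$ has a bounded kernel. The functional delta method gives joint weak convergence and

$$
\sqrt n\{\tilde\Lambda_j^a(t)-\Lambda_j^a(t)\}=\mathbb G_n\{\varphi^a(D_{j,t})-Q_\rho\varphi^a(D_{j,t})\}+o_p(1)=\mathbb G_n\phi^a(D_{j,t})+o_p(1).
$$

By (S5) and the same derivative formula, $\Lambda_j^a(t)$ has the same pathwise derivative as $\mu^a(D_{j,t})$ with $D_{j,t}$ held fixed. Theorem 1 shows that $\phi^a(D_{j,t})$ is its efficient influence function. The statements for risks and differences follow from Theorem 2 and the delta method. ∎

### S5 Worst-case efficiency loss

**Proof of Theorem 3.** We may center $D$.

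*Upper bound in (i).* We use the Kantorovich argument familiar from least squares (Bloomfield and Watson, 1975). Let $f,f'$ be orthonormal in $L_2(Z,W^a)$, and let $M$ be the Gram matrix of $(\Gamma^af,\Gamma^af')$. By (S2), its eigenvalues lie in $[1,1/\kappa]$. Hence

$$
\frac{\min_x\|\Gamma^a(f+xf')\|^2}{\|\Gamma^af\|^2}=\frac{\det M}{M_{11}M_{22}}\ge\frac{4\det M}{(\operatorname{tr}M)^2}\ge\frac{4\kappa}{(1+\kappa)^2}.
$$

Let $\Pi$ be the orthogonal projection onto the span of $D$. The last display implies

$$
\|\Gamma^a\Pi v\|\le\frac{1+\kappa}{2\sqrt\kappa}\,\|\Gamma^av\|\quad\text{for all }v\in L_2(Z,W^a). \tag{S12}
$$

By Lemma 2, $\Pi(D-c_*^a)=D$. Taking $v=D-c_*^a$ proves the bound.

*Upper bound in (ii).* Let $b=1-a$, $u=D-c_*^a$ and $c=c_*^b$. Put $\sigma^2=\|\Gamma^au-\Gamma^bc\|^2$, which is the efficiency bound. By (3), (4) and (S3),

$$
\sigma^2\ge\|u_0-c_0\|^2+\gamma E\left[\frac{\{u_0-u(\star)\}^2}{\pi_a}+\frac{\{c_0-c(\star)\}^2}{\pi_b}\right].
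$$

Since $\pi_a+\pi_b=1$, the bracket is at least $\{u_0+c_0-u(\star)-c(\star)\}^2$. Since $E(u_0+c_0)=0$, it follows that

$$
\sigma^2\ge\|u_0-c_0\|^2+\gamma\|u_0+c_0\|^2.
$$

The triangle and Cauchy–Schwarz inequalities give

$$
2\|u_0\|\le\|u_0-c_0\|+\|u_0+c_0\|\le(1+1/\gamma)^{1/2}\sigma=\sigma/\sqrt\epsilon. \tag{S13}
$$

Let $v=\Pi u_0$. Then $\|v\|^2=E(vu_0)=E(v_0u_0)\le\|v_0\|\,\|u_0\|$. By (3) and (4),

$$
\|\Gamma^av\|^2\le\frac{\|v\|^2-(1-\kappa)\|v_0\|^2}\kappa
\le\frac{\|v_0\|\,\|u_0\|-(1-\kappa)\|v_0\|^2}\kappa
\le\frac{\|u_0\|^2}{4\kappa(1-\kappa)}. \tag{S14}
$$

Now $D=\Pi u=v+\Pi(u-u_0)$, and $\|\Gamma^a(u-u_0)\|\le\sigma$ by (3). Combining (S12)–(S14),

$$
\frac{\|\Gamma^aD\|}\sigma\le\frac1{4\sqrt{\kappa(1-\kappa)\epsilon}}+\frac{1+\kappa}{2\sqrt\kappa}\le\frac{1+3\sqrt\epsilon}{4\sqrt{\kappa(1-\kappa)\epsilon}}.
$$

The last step uses $2(1+\kappa)\sqrt{1-\kappa}\le3$.

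*A family of examples.* Take $a=1$, $\tau=2$ and no censoring. For an integer $k\ge2$, let $q=1/k$ and $Z\sim\operatorname{Bernoulli}(q)$. Set $\pi_1(1)=1/2$ and $\pi_1(0)=\kappa$.

Assign each ill subject a cell $(i,j)\in\{1,\dots,k\}^2$. Given the cell and $Z$, let $T_1$ be uniform on $((i-1)/k,i/k]$. Independently, let $T_2$ be uniform on $(1+(j-1)/k,1+j/k]$ if $j<k$, and let $T_2=\infty$ if $j=k$.

For $x\in\{1/k,\dots,1\}$, call $\{(i,j):(j-i)\bmod k<kx\}$ the band of width $x$. Define the law of an arm with this width as follows:

* If $Z=1$, illness occurs with probability $1-\epsilon$, and the cell is uniform in the band.
* If $Z=0$, illness occurs with probability $p=(1-\epsilon)q(1-x)/\{x(1-q)\}$, and the cell is uniform outside the band.
* A subject without illness has outcome $\star$.

Since $x\ge q$, we have $p\le1-\epsilon$, so Assumption A holds. Every cell has marginal probability $(1-\epsilon)q/(xk^2)$. Among the ill, the two times are therefore independent, with $T_1\le1<T_2$. The arm is Markov and satisfies Assumption B.

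Let $I$ be the illness indicator. On $\{I=1\}$, $Z$ equals the indicator of the band, so $I(Z-x)$ is a function of $W$. The band occupies a fraction $x$ of every row and column. Hence $I(Z-x)\perp\mathcal T$, and Lemma 2 gives $I(Z-x)\in\mathcal C$.

Use width $x$ in arm 1 and width $q$ in arm 0. Then

$$
c^1=I^1(Z-x)\in\mathcal C^1,\qquad c^0=I^0(Z-q)\in\mathcal C^0,\qquad E(I^0\mid Z)=1-\epsilon.
$$

Since nobody dies without illness, direct integration gives $D_{1,\tau}=1-(1-I^1)/P(I^1=0)$. This is affine in $I^1$, so $L(D_{1,\tau})=L(I^1)$. By (3) and the equality case of (4),

$$
\operatorname{var}(\Gamma^1I^1)=q(1-q)(1-\epsilon-p)^2+2q\epsilon(1-\epsilon)+\frac{(1-q)p(1-p)}\kappa. \tag{S15}
$$

Let $k\to\infty$ while the width converges to a positive limit, also denoted by $x$. Then

$$
q^{-1}\operatorname{var}(\Gamma^1I^1)\to(1-\epsilon)\left\{1+\epsilon+\frac{1-x}{x\kappa}\right\}. \tag{S16}
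$$

*Lower bound in (i).* Take $k$ even, $x=1/2$ and

$$
u=I^1+\frac{2(1-\kappa)}{1+\kappa}c^1=\frac{2I^1\{Z+\kappa(1-Z)\}}{1+\kappa}.
$$

The efficiency bound is at most $\operatorname{var}(\Gamma^1u)$. The calculation leading to (S16) gives

$$
q^{-1}\operatorname{var}(\Gamma^1u)\to\frac{4(1-\epsilon)(1+\epsilon+\kappa)}{(1+\kappa)^2}.
$$

Therefore

$$
\liminf_{k\to\infty}L(I^1)\ge\frac{(1+\kappa)^2}4\cdot\frac{1+\epsilon+1/\kappa}{1+\epsilon+\kappa}.
$$

Letting $\epsilon\to0$ proves (i).

*Lower bound in (ii).* Take $u=I^1+c^1/x=I^1Z/x$ and $c=c^0/x$. Then $u_0-c_0=(1-\epsilon)q/x$ is constant, so

$$
\operatorname{var}(\Gamma^1u-\Gamma^0c)=\frac{\epsilon(1-\epsilon)}{x^2}\left\{2q+2q(1-q)^2+\frac{(1-q)q^2}{1-\kappa}\right\}. \tag{S17}
$$

This is an upper bound on the efficient variance. After division by $q$, it tends to $4\epsilon(1-\epsilon)/x^2$. Let the widths converge to $x=1/\{2(1-\kappa)\}\le1$. By (S16),

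$$
\liminf_{k\to\infty}L(I^1)\ge\frac{(1+\epsilon)x^2+x(1-x)/\kappa}{4\epsilon}>\frac1{16\kappa(1-\kappa)\epsilon}.
$$

Setting $k=2$, $x=1$ and $\kappa=1/2$ in (S15) and (S17) gives the two variances quoted in Section 5.

*Part (iii).* For $j=1$, take $\kappa=1/2$, $x=1$ and $k$ large. For the other two transitions, keep the same $Z$, treatment probabilities and arm 0.

For $j=2$, let nobody in arm 1 become ill. Let death occur with probability $(1-\epsilon)Z$, at a uniform time in $(0,2]$. Then $D_{2,\tau}$ is affine in the death indicator, and the calculation for $j=1$ applies unchanged.

For $j=3$, let illness in arm 1 occur with probability $1-\epsilon$, at a uniform time in $(0,1]$, independently of $Z$. An ill subject dies at an independent uniform time in $(1,2]$ if $Z=1$, and survives otherwise. This arm is Markov and satisfies both assumptions.

With $t_1=1$, direct integration shows that $D_{3,\tau}$ is proportional to $u=I^1(Z-q)$. By (3) and (4),

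$$
\operatorname{var}(\Gamma^1u)=q(1-q)(1-\epsilon)(1+\epsilon),\qquad
\operatorname{var}(\Gamma^1u-\Gamma^0c^0)=4q(1-q)\epsilon(1-\epsilon).
$$

Hence $L(D_{3,\tau})\ge(1+\epsilon)/(4\epsilon)>1/(4\epsilon)$. ∎
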